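\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[top=2.5cm,bottom=3cm]{geometry}
\usepackage{stmaryrd}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{code}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\K{\mathbb{K}}
\def\E{\mathbb{E}}
\def\e{\varepsilon}
\def\diag{\mathrm{diag}}
\newcommand\norm[1]{{\interleave}#1{\interleave}}
\newcommand\ex[1]{\langle #1\rangle}
\newcommand\co[2][]{\,\mathopen{\rangle}#2\mathclose{\langle}_{#1}\,}

\title{\bf From invariant cones to dominating maps:\\ sharp constants}
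\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dominating operator, in the sense used by Struski and Tabor to localize eigenvectors, preserves a cone. We prove a converse in finite dimensions. An operator which maps the cone $\|x_1\|\le s\|x_2\|$ strictly into the cone $\|x_1\|\le t\|x_2\|$ is dominating, for an intermediate cone and the same norms, as soon as $s/t\ge4$. The best dimension-free constant is $4$ for arbitrary norms and for the real maximum norm, $2$ for the Euclidean norm, and $\pi^2/4$ for the complex maximum norm. The last value comes from a sharp theorem on two planks in the polydisc. For all $s>t$ we also find the best bound, valid for all norms, on the ratio of the contraction and expansion rates of a product of $n$ such operators.

\bigskip
\noindent{\bf Key words and phrases:} cone condition, dominating map, localization of eigenvectors, plank problem, polarization constant.\\[0.2em]
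{\bf 2020 Mathematics Subject Classification:} 65F15, 37D30, 15A60, 46B20.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Computer assisted proofs often need rigorous bounds for the eigenvectors of a matrix. Struski and Tabor \cite{ST} obtain such bounds from two numbers, the contraction rate $\co[r]{A}$ and the expansion rate $\ex{A}_r$ of an operator $A$ relative to the cone
\[
\ex{E}_r=\{(x_1,x_2)\in E_1\times E_2:\ \|x_1\|\le r\|x_2\|\}.
\]
They call $A$ {\em $r$-dominating} if $\co[r]{A}<\ex{A}_r$. Such an operator preserves the cone, and the cone separates two of its spectral subspaces. The rates go back to Newhouse \cite{Nh}, and the method was developed further in \cite{STZ}.

We ask whether the implication can be reversed: {\em how strongly must an operator narrow a cone in order to be dominating?} The answer tells how much is lost by testing domination in place of invariance. Strict invariance alone is not enough. The matrix $\left[\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right]$ maps $\ex{E}_{\sqrt2}$ onto $\ex{E}_{1/\sqrt2}$, and yet it is not $r$-dominating for any $r$ (Example \ref{ex:cat}).

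Much is known about the long-time effect of an invariant cone. Birkhoff \cite{Bir} derived a spectral gap from the contraction of a convex cone, and there are versions for complex cones \cite{Ru,Du} and for cones of higher rank \cite{No}. Strictly invariant cones give dominated splittings \cite{BG}, and the inequality defining such a splitting holds in one step after a change of the metric \cite{Go}. For the rates in a prescribed norm, the sufficient conditions in \cite{ST,STZ} are of a different kind: an estimate by the norms of the four blocks of $A$, or an isolated Gerschgorin disc. We are not aware of a previous answer to the question above.

Call $A$ {\em $(s,t)$-focusing} if it maps the nonzero vectors of $\ex{E}_s$ into the interior of $\ex{E}_t$. We show that in finite dimensions such an operator is $\sqrt{st}$-dominating whenever $s/t\ge\kappa$, where $\kappa$ depends on the norms in $E_1$ and $E_2$ as follows ($p'$ is the exponent conjugate to $p$).
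\[
\begin{array}{l|c|c}
\text{norms}&\text{real scalars}&\text{complex scalars}\\ \hline
\text{arbitrary}&4&4\\
\ell_p,\ 1\le p\le2&4^{1/p}&4^{1/p}\\
\ell_p,\ 2<p<\infty&4^{1/p'}&\text{at most }4^{1/p'}\\
\ell_\infty&4&\pi^2/4
\end{array}
\]
Except for the entry marked ``at most'', these are the best constants independent of the dimension, even if one only asks for domination with some $r$. For smaller ratios $s/t>1$ we determine how many focusing operators have to be composed to guarantee $\sqrt{st}$-domination in arbitrary norms.

The complex maximum norm is the one used in the algorithm of \cite{ST}, and it needs a separate tool. We prove that for any two functionals of norm one on the complex space $\ell_\infty^N$ there is a point of the polydisc at which both have modulus at least $1/(N\sin\frac{\pi}{2N})>2/\pi$. This is sharp for every $N$. Ball's plank theorem \cite{Ba}, which holds in all normed spaces, gives $1/2$.

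The paper is organized as follows. The next subsection contains a test for domination which comes out of our proofs. Section 2 studies plane sections of cones, Section 3 computes the rates exactly, and Section 4 proves the theorem on the polydisc. The main results, Theorems \ref{main}, \ref{complex} and \ref{sharp}, are in Section 5. The last section contains examples.

\subsection{Basic Algorithm}

Let $\K\in\{\R,\C\}$ and let $A=[A_{ij}]_{1\le i,j\le2}$ act on $\K^k\times\K^m$, with the maximum norm in both factors. For a matrix $M$ we write $|M|_j$ for the sum of the moduli of the entries in its $j$-th row.

\begin{code}\label{code}\
\begin{enumerate}
\item If $A_{22}$ is singular, return the empty set.
\item Compute $T=A_{22}^{-1}$, $C=-TA_{21}$, $B=A_{12}T$ and $S=A_{11}-A_{12}TA_{21}$.
\item Return the set of those $r>0$ which satisfy, for all $i\le k$ and $j\le m$,
\[
|B|_i<r,\qquad r|C|_j<1,\qquad |S|_i\,|T|_j<\big(1-|B|_i/r\big)\big(1-r|C|_j\big).
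\]
\end{enumerate}
\end{code}

The output is an open interval, possibly empty, and it consists of exactly those $r$ for which $A$ is $r$-dominating. If $A$ is $(s,t)$-focusing and $s\ge4t$, it contains $[2t,s-2t]$. We justify these statements in Section 6.

\section{Cones and Focusing Maps}

We first recall the notions of \cite{ST}. A {\em cone-space} is a finite-dimensional space $E$ over $\K$ with two seminorms $\co{\cdot}$ and $\ex{\cdot}$ whose maximum is a norm. For $r>0$ put $\norm{x}_r=\max(\co{x},r\ex{x})$ and
\[
\co[r]{E}=\{x:\co{x}\ge r\ex{x}\},\qquad \ex{E}_r=\{x:\co{x}\le r\ex{x}\}.
\]
A product $E_1\times E_2$ of nonzero normed spaces is a cone-space with $\co{x}=\|x_1\|$ and $\ex{x}=\|x_2\|$. The rates of a linear operator $A\colon E\to F$ between cone-spaces are
\begin{align*}
\co[r]{A}&=\sup\{\norm{Ax}_r:\ \norm{x}_r=1,\ Ax\in\co[r]{F}\},\\
\ex{A}_r&=\inf\{\norm{Ax}_r:\ \norm{x}_r=1,\ x\in\ex{E}_r\},
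\end{align*}
where $\sup\emptyset=0$ and $\inf\emptyset=\infty$. The operator is {\em $r$-dominating} if $\co[r]{A}<\ex{A}_r$.

\begin{definition}
Let $s,t>0$. An operator $A\colon E\to F$ is {\em $(s,t)$-focusing} if
\[
x\in\ex{E}_s\ \text{ and }\ Ax\in\co[t]{F}\quad\Longrightarrow\quad x=0 .
\]
\end{definition}

We borrow the word from the theory of positive operators \cite{KLS}. Directly from the definitions, an $r$-dominating operator is $(r,r)$-focusing; compare \cite[Theorem 2.1]{ST}.

For $a,b>0$ let $\omega_{a,b}$ be the random variable with mean zero and values $a$ and $-b$. Its variance is $ab$.

\begin{definition}
A cone-space {\em has exponent} $q\in[1,2]$ if each of its two seminorms $\nu$ satisfies
\begin{equation}\label{exponent}
\E\,\nu(x+\omega_{a,b}\,y)\le\big(\nu(x)^q+(ab)^{q/2}\nu(y)^q\big)^{1/q}
\end{equation}
for all vectors $x,y$ and all $a,b>0$.
\end{definition}

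The following lemma is a weighted form of Clarkson's inequalities, with the usual proof.

\begin{lemma}\label{clarkson}
Every cone-space has exponent $1$. For $1\le p\le\infty$ the space $\ell_p^k\times\ell_p^m$ has exponent $\min(p,p')$.
\end{lemma}

\begin{proof}
Put $\omega=\omega_{a,b}/\sqrt{ab}$. Since $\E|\omega|\le1$, the first claim follows from the triangle inequality. For the second we may assume $\K=\C$. Consider the map $(x,y)\mapsto x+\omega y$ from $\ell_q^2(\ell_p)$ to $L_q(\ell_p)$. Its norm is at most $1$ for $(q,p)=(1,1)$ and $(1,\infty)$ by the triangle inequality, and for $(q,p)=(2,2)$ by orthogonality. By the Riesz--Thorin theorem for mixed norms \cite{BP}, the set of points $(1/q,1/p)$ at which the norm is at most $1$ is convex. It therefore contains all points with $q=\min(p,p')$. As the $L_1$ norm on a probability space is at most the $L_q$ norm, we get \eqref{exponent}.
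\end{proof}

\begin{definition}
Let $c>0$. Vectors $x,y$ of a cone-space form a {\em $c$-pair} if $\co{x}<c\ex{x}$ and $\co{y}>c\ex{y}$. Then $x,y$ are linearly independent, and the continuous function
\[
H_c(w)=\co{x+wy}-c\ex{x+wy},\qquad w\in\R,
\]
is negative at $0$ and positive for large $|w|$. Let $-w_-<0<w_+$ be its zeros nearest to $0$ on either side. The {\em width} of the pair is $W_c(x,y)=\sqrt{w_-w_+}$.
\end{definition}

The width grows at least linearly with the aperture. This is a version of Birkhoff's estimate of the projective diameter \cite{Bir}.

\begin{lemma}\label{growth}
Let $t<s$. If $(x,y)$ is both a $t$-pair and an $s$-pair, then $W_s(x,y)\ge\frac st\,W_t(x,y)$.
\end{lemma}

\begin{proof}
Let $-v_-,v_+$ be the nearest zeros of $H_t$, and $-w_-,w_+$ those of $H_s$. Put $z_\pm=x\pm v_\pm y$ and $b_\pm=\ex{z_\pm}$. Since $z_\pm\ne0$ and $\co{z_\pm}=tb_\pm$, we have $b_\pm>0$. Let
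\[
\eta=\frac{s-t}{s+t},\qquad \e_\pm=\eta\,\frac{b_\pm}{b_\mp}.
\]
For $0\le\e\le\e_+$,
\[
\co{z_+-\e z_-}\le t(b_++\e b_-)\le s(b_+-\e b_-)\le s\ex{z_+-\e z_-},
\]
and the middle inequality is strict if $\e<\e_+$. The vector $z_+-z_-$ is a positive multiple of $y$, which lies outside the $s$-expanding cone. Hence $\e_+<1$. We have $z_+-\e z_-=(1-\e)x+(v_++\e v_-)y$, and also $H_s\le H_t<0$ on $[0,v_+)$. This gives the first of the inequalities
\[
w_+\ge\frac{v_++\e_+v_-}{1-\e_+},\qquad w_-\ge\frac{v_-+\e_-v_+}{1-\e_-},
\]
and the second is symmetric. As $\e_+\e_-=\eta^2$, the product of the numerators is at least $(1+\eta)^2v_+v_-$ and the product of the denominators is at most $(1-\eta)^2$. Finally, $(1+\eta)/(1-\eta)=s/t$.
\end{proof}

\begin{lemma}\label{width}
If $(x,y)$ is a $c$-pair in a cone-space with exponent $q$, then
\[
\frac{\big(c^q\ex{x}^q-(\co{x})^q\big)^{1/q}}{\co{y}}\ \le\ W_c(x,y)\ \le\ \frac{c\ex{x}}{\big((\co{y})^q-c^q\ex{y}^q\big)^{1/q}} .
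\]
\end{lemma}

\begin{proof}
Put $W=W_c(x,y)$ and $\omega=\omega_{w_+,w_-}$. Both values of $\omega$ are zeros of $H_c$. By convexity and \eqref{exponent},
\[
c\ex{x}\le c\,\E\ex{x+\omega y}=\E\co{x+\omega y}\le\big((\co{x})^q+W^q(\co{y})^q\big)^{1/q},
\]
which is the lower bound. Now take $\omega=\omega_{1/w_+,1/w_-}$. The two values of $y+\omega x$ are multiples of $x+w_+y$ and $x-w_-y$. Therefore
\[
\co{y}\le\E\co{y+\omega x}=c\,\E\ex{y+\omega x}\le c\big(\ex{y}^q+W^{-q}\ex{x}^q\big)^{1/q},
\]
which is the upper bound.
\end{proof}

\section{Exact Rates}

In this section $A=[A_{ij}]_{1\le i,j\le2}$ acts on a product $E=E_1\times E_2$. If $A$ is focusing for some $(s,t)$, in particular if it is dominating, then $A_{22}$ is invertible, as one sees by taking $x=(0,x_2)$. For invertible $A_{22}$ define $T,C,B,S$ as in Algorithm \ref{code}. Then
\begin{equation}\label{cross}
y=Ax\quad\Longleftrightarrow\quad x_2=Cx_1+Ty_2\ \text{ and }\ y_1=Sx_1+By_2 ,
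\end{equation}
and $x\mapsto(x_1,y_2)$ is a linear bijection of $E$. Conversely, any operators $C,T,S,B$ with $T$ invertible define an operator $A$ by \eqref{cross}. This is the principal pivot transform \cite{Ts}. In dynamics it is called the cross form, and its contractivity is a classical test for hyperbolicity \cite{SSTC}.

By \eqref{cross}, $A$ is $(s,t)$-focusing if and only if the system
\begin{equation}\label{system}
\|u\|\le s\|Cu+Tv\|,\qquad t\|v\|\le\|Su+Bv\|
\end{equation}
has no solution $(u,v)\ne0$.

Fix compact sets $\Psi\subset E_1^*$ and $\Phi\subset E_2^*$ of functionals of norm one such that $\|x_1\|=\max_{\psi\in\Psi}|\psi(x_1)|$ and $\|x_2\|=\max_{\phi\in\Phi}|\phi(x_2)|$. One can always take the dual unit spheres. For the maximum norm the coordinate functionals suffice.

\begin{theorem}\label{exact}
Let $A_{22}$ be invertible and let $r,\lambda>0$. Then $\co[r]{A}<\lambda<\ex{A}_r$ if and only if
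\begin{equation}\label{rows}
r\|\phi C\|+\lambda\|\phi T\|<1\quad\text{and}\quad\frac{\|\psi S\|}{\lambda}+\frac{\|\psi B\|}{r}<1\qquad\text{for all }\phi\in\Phi,\ \psi\in\Psi .
\end{equation}
Consequently, $A$ is $r$-dominating if and only if $\|B\|<r$, $r\|C\|<1$ and
\begin{equation}\label{test}
\|\psi S\|\,\|\phi T\|<\big(1-\|\psi B\|/r\big)\big(1-r\|\phi C\|\big)\qquad\text{for all }\phi\in\Phi,\ \psi\in\Psi .
\end{equation}
In that case
\[
\co[r]{A}=\max_{\psi\in\Psi}\frac{\|\psi S\|}{1-\|\psi B\|/r},\qquad
\ex{A}_r=\min_{\phi\in\Phi}\frac{1-r\|\phi C\|}{\|\phi T\|}.
\]
\end{theorem}

\begin{proof}
For $y=Ax$ put $u=\lambda x_1$ and $v=ry_2$. By \eqref{cross}, $\lambda rx_2=rCu+\lambda Tv$ and $y_1=Su/\lambda+Bv/r$. Maximizing the norms of these vectors over $\|u\|,\|v\|\le1$, we see that \eqref{rows} is equivalent to
\begin{equation}\label{four}
\max(\lambda r\|x_2\|,\|y_1\|)<\max(\lambda\|x_1\|,r\|y_2\|)\qquad\text{for all }x\ne0 .
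\end{equation}

Assume \eqref{four} and let $x\ne0$. If $x\in\ex{E}_r$, then $\lambda\|x_1\|\le\lambda r\|x_2\|$, so $r\|y_2\|>\lambda r\|x_2\|=\lambda\norm{x}_r$. If $y\in\co[r]{E}$, then $r\|y_2\|\le\|y_1\|$, so $\lambda\|x_1\|>\|y_1\|=\norm{y}_r$. By compactness, $\co[r]{A}<\lambda<\ex{A}_r$.

Assume that \eqref{four} fails for some $x\neq0$. Then the largest of the four numbers in it is $\lambda r\|x_2\|$ or $\|y_1\|$. In the first case $x\in\ex{E}_r$ and $\norm{y}_r\le\lambda\norm{x}_r$, so $\ex{A}_r\le\lambda$. In the second case $y\in\co[r]{E}$ and $\norm{y}_r\ge\lambda\norm{x}_r$, so $\co[r]{A}\ge\lambda$.

The remaining claims follow by solving \eqref{rows} for $\lambda$.
\end{proof}

\section{Two Functionals on the Polydisc}

Put
\[
\sigma_N=N\sin\frac{\pi}{2N}.
\]
These numbers increase from $\sigma_1=1$ to the limit $\pi/2$.

Let $l,\xi\in[0,\infty)^N$ with $\xi_1+\dots+\xi_N=\pi$, and extend both to $N$-periodic sequences. Define angles by $\alpha_1=0$ and $\alpha_{k+1}=\alpha_k+\xi_k$, so that $\alpha_{k+N}=\alpha_k+\pi$. Let
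\[
D_j(l,\xi)=\sum_{k=j+1}^{j+N}l_ke^{i\alpha_k}\quad(1\le j\le N),\qquad h(\theta)=\sum_{k=1}^Nl_k|\cos(\alpha_k-\theta)| .
\]
The $D_j$ are the main diagonals of the centrally symmetric convex polygon with sides $l_k$ and exterior angles $\xi_k$. The next lemma is the classical bound for the perimeter of such a polygon.

\begin{lemma}\label{polygon}
We have $\max_j|D_j|=\max_\theta h(\theta)\ge(l_1+\dots+l_N)/\sigma_N$. The first maximum is attained at some $j$ with $\xi_j>0$.
\end{lemma}

\begin{proof}
The sum defining $h$ may be taken over any $N$ consecutive indices. Hence $\mathrm{Re}(e^{-i\theta}D_j)\le h(\theta)$ for all $\theta$, and $|D_j|\le\max h$. The intervals $I_j=(\alpha_j+\frac\pi2,\alpha_{j+1}+\frac\pi2]$, $1\le j\le N$, have lengths $\xi_j$ and partition a period of $h$. For $\theta\in I_j$ and $j<k\le j+N$ we have $|\alpha_k-\theta|\le\frac\pi2$, so $h(\theta)=\mathrm{Re}(e^{-i\theta}D_j)$. If $I_j$ contains a maximum point of $h$, then $\xi_j>0$ and $|D_j|=\max h$. Finally, by the concavity of the sine,
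\[
2\sum_kl_k=\sum_j\int_{I_j}h(\theta)\,d\theta\le\sum_j2|D_j|\sin\frac{\xi_j}{2}\le2\sigma_N\max_j|D_j|.\qedhere
\]
\end{proof}

\begin{theorem}\label{plank}
For all $a,b\in\C^N$ there is $z\in\C^N$ with $|z_1|=\dots=|z_N|=1$ such that
\[
\Big|\sum_ka_kz_k\Big|\ge\frac{\|a\|_1}{\sigma_N}\qquad\text{and}\qquad\Big|\sum_kb_kz_k\Big|\ge\frac{\|b\|_1}{\sigma_N}.
\]
\end{theorem}

\begin{proof}
We build one polygon from $a$ and one from $b$, and choose their angles so that the two have a longest diagonal with the same index.

After permuting the coordinates, write $a_k=|a_k|e^{i\theta_k}$ and $b_k=|b_k|e^{i(\theta_k-\varphi_k)}$ with $0\le\varphi_1\le\dots\le\varphi_N<2\pi$. Extend $a,b,\theta$ periodically, and put $\varphi_{k+N}=\varphi_k+2\pi$ and $\delta_k=\varphi_{k+1}-\varphi_k$. The set
\[
\Delta=\{\xi\in\R^N:\ 0\le\xi_k\le\delta_k,\ \ \xi_1+\dots+\xi_N=\pi\}
\]
is compact and convex. Since $\delta_1+\dots+\delta_N=2\pi$, it contains $\delta/2$ and is invariant under $\xi\mapsto\delta-\xi$. For $\xi\in\Delta$ put
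\[
d_j(\xi)=\big|D_j\big((|a_k|)_k,\xi\big)\big|,\qquad d'_j(\xi)=\big|D_j\big((|b_k|)_k,\delta-\xi\big)\big|,\qquad G_j=d_j-d_j' .
\]
The map $G\colon\Delta\to\R^N$ is continuous. Let $P$ be the Euclidean nearest point projection onto $\Delta$. As in \cite{HS}, Brouwer's theorem gives a point $\xi\in\Delta$ with $\xi=P(\xi-G(\xi))$, that is,
\begin{equation}\label{vi}
\sum_kG_k(\xi)(\xi'_k-\xi_k)\ge0\qquad\text{for all }\xi'\in\Delta .
\end{equation}

Fix this $\xi$. By Lemma \ref{polygon} there is an index $m$ which maximizes $d_m$ and has $\xi_m>0$. Likewise there is an index $j$ which maximizes $d'_j$ and has $\xi_j<\delta_j$. If $j\ne m$, we can decrease $\xi_m$ and increase $\xi_j$ by the same small amount without leaving $\Delta$. Thus \eqref{vi} gives $G_j\ge G_m$, which is also true if $j=m$. Hence
\[
d_j\ge d_m+(d'_j-d'_m)\ge d_m .
\]
So $j$ maximizes both sequences, and Lemma \ref{polygon} yields $d_j\ge\|a\|_1/\sigma_N$ and $d'_j\ge\|b\|_1/\sigma_N$.

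Let $\alpha_k$ and $\beta_k$ be the angles built from $\xi$ and from $\delta-\xi$. Then $\alpha_k+\beta_k=\varphi_k-\varphi_1$. For $j<k\le j+N$ put $z_k=e^{i(\alpha_k-\theta_k)}$, reading the index of $z$ modulo $N$. For these $k$,
\[
a_kz_k=|a_k|e^{i\alpha_k},\qquad b_kz_k=e^{-i\varphi_1}|b_k|e^{-i\beta_k}.
\]
The two sums in the statement therefore have moduli $d_j$ and $d'_j$.
\end{proof}

\begin{example}\label{ex:regular}
On the complex space $\ell_\infty^N$ consider the functionals
\[
f(z)=\frac{\sigma_N}{2N}\sum_{k=1}^Ne^{i(k-1)\pi/N}z_k,\qquad g(z)=\frac{\sigma_N}{2N}\sum_{k=1}^Ne^{-i(k-1)\pi/N}z_k ,
\]
both of norm $\sigma_N/2$. For $l_k=1$ and $\xi_k=\pi/N$ all diagonals have length $N/\sigma_N$. By Lemma \ref{polygon},
\[
|f(z)|+|g(z)|=\max_\theta|e^{-i\theta}f(z)+e^{i\theta}g(z)|\le\frac{\sigma_N}{N}\,\|z\|_\infty\max h=\|z\|_\infty .
\]
Thus the constant in Theorem \ref{plank} is sharp for every $N$.
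\end{example}

\begin{remark}
The second linear polarization constant $\mathbf c_2(X)$ is the least $c$ such that $\|f\|\|g\|\le c\sup_{\|z\|\le1}|f(z)g(z)|$ for all $f,g\in X^*$; see \cite{CPR}. Theorem \ref{plank} and Example \ref{ex:regular} give $\mathbf c_2(\ell_\infty^N(\C))=\sigma_N^2$. The related problem for the sum $|f(z)|+|g(z)|$ concerns a Jarosz constant of $\ell_1^N$ and is treated in \cite{LZL}. A bound for the sum does not make both terms large, which is what we need below.
\end{remark}

\section{The Main Results}

We begin with the converse for general cone-spaces. By Lemma \ref{clarkson} it always applies with $q=1$.

\begin{theorem}\label{main}
Let $0<t<r<s$, let $A_i\colon E^{i-1}\to E^i$, $1\le i\le n$, be $(s,t)$-focusing operators between cone-spaces, and put $A=A_n\cdots A_1$. If $E^0$ and $E^n$ have exponent $q$, then
\begin{equation}\label{K}
\co[r]{A}<K\ex{A}_r,\qquad\text{where}\quad K=\frac{(t/s)^n}{\big(1-(t/r)^q\big)^{1/q}\big(1-(r/s)^q\big)^{1/q}} .
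\end{equation}
\end{theorem}

\begin{proof}
Take $x^0,y^0\in E^0$ with $0\ne x^0\in\ex{E^0}_r$ and $0\ne Ay^0\in\co[r]{E^n}$. Put $x^i=A_ix^{i-1}$ and $y^i=A_iy^{i-1}$. Applying the focusing property forwards to $x^i$ and backwards to $y^i$, we get
\[
\co{x^i}<t\ex{x^i}\quad(0<i\le n),\qquad\co{y^i}>s\ex{y^i}\quad(0\le i<n).
\]
Hence $(x^i,y^i)$ is an $s$-pair for $i<n$ and a $t$-pair for $i>0$.

As long as $x^{i-1}+wy^{i-1}$ lies in the $s$-expanding cone, we have $\co{x^i+wy^i}<t\ex{x^i+wy^i}$. Therefore $W_t(x^i,y^i)\ge W_s(x^{i-1},y^{i-1})$. Together with Lemma \ref{growth}, used for $0<i<n$, this gives
\[
W_t(x^n,y^n)\ge(s/t)^{n-1}\,W_s(x^0,y^0).
\]
Since $\co{x^0}\le r\ex{x^0}$ and $r\ex{y^n}\le\co{y^n}$, Lemma \ref{width} gives
\[
W_s(x^0,y^0)\ge s\big(1-(r/s)^q\big)^{1/q}\frac{\ex{x^0}}{\co{y^0}},\qquad
W_t(x^n,y^n)\le\frac{t}{\big(1-(t/r)^q\big)^{1/q}}\,\frac{\ex{x^n}}{\co{y^n}} .
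\]
From the last three inequalities we obtain
\[
\frac{\norm{Ay^0}_r}{\norm{y^0}_r}=\frac{\co{y^n}}{\co{y^0}}\le K\,\frac{\ex{x^n}}{\ex{x^0}}=K\,\frac{\norm{Ax^0}_r}{\norm{x^0}_r}.
\]
Thus $\co[r]{A}\le K\ex{A}_r$. This holds trivially if there is no admissible $x^0$ or $y^0$.

By compactness, $\ex{A}_r>0$ and the operators $A_i$ remain focusing when $s$ is slightly increased. Since $K$ is strictly decreasing in $s$, the inequality is strict.
\end{proof}

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main}:
\begin{enumerate}
\item[i)] if $n=1$ and $(t/r)^q+(r/s)^q\le1$, then $A$ is $r$-dominating;
\item[ii)] if $(t/s)^{q/2}+(t/s)^{nq/2}\le1$, then $A$ is $\sqrt{st}$-dominating. For $n=1$ this condition reads $s/t\ge4^{1/q}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In each case the condition is equivalent to $K\le1$.
\end{proof}

For Euclidean norms and $n=1$ one can also derive \eqref{K} from the S-lemma on pairs of quadratic forms. For the maximum norm, Corollary \ref{cor} requires $s/t\ge4$. Over $\C$ this can be improved.

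\begin{theorem}\label{complex}
Let $A$ be an $(s,t)$-focusing operator on $\C^k\times\C^m$, with the maximum norm in both factors, and let $N=k+m$. Then $A$ is $r$-dominating whenever $\sigma_Nt\le r\le s/\sigma_N$. In particular, if $s/t\ge\pi^2/4$, then $A$ is $\sqrt{st}$-dominating.
\end{theorem}

\begin{proof}
The block $A_{22}$ is invertible. Taking $v=0$ in \eqref{system} we get $r\|C\|\le s\|C\|<1$. So the number
\[
\lambda=\min_{\phi\in\Phi}\frac{1-r\|\phi C\|}{\|\phi T\|}
\]
is positive. Fix $\phi$ at which the minimum is attained.

Suppose that $A$ is not $r$-dominating. Then $\|\psi S\|/\lambda+\|\psi B\|/r\ge1$ for some $\psi\in\Psi$, since otherwise \eqref{rows} would hold with a slightly smaller $\lambda$. Thus the functionals
\[
f(u,v)=\phi(rCu+\lambda Tv),\qquad g(u,v)=\psi(Su/\lambda+Bv/r)
\]
on $\ell_\infty^N$ have norms at least $1$. By Theorem \ref{plank} there are $u,v$ with $\|u\|=\|v\|=1$ and $|f(u,v)|,|g(u,v)|\ge1/\sigma_N$. For $u'=u/\lambda$ and $v'=v/r$ we obtain
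\[
s\|Cu'+Tv'\|\ge\frac{s}{\lambda r\sigma_N}\ge\|u'\|,\qquad\|Su'+Bv'\|\ge\frac1{\sigma_N}\ge\frac tr=t\|v'\| .
\]
This is a nonzero solution of \eqref{system}, a contradiction.
\end{proof}

We turn to sharpness, first for products.

\begin{proposition}\label{bestK}
Let $1\le p\le2$, $n\ge1$ and $0<t<r<s$. For operators on $\ell_p^2\times\ell_p^2$, real or complex, the constant $K$ in \eqref{K} with $q=p$ cannot be decreased. In particular, the conditions of Corollary \ref{cor} cannot be weakened for these spaces.
\end{proposition}

\begin{proof}
For $1\le i\le n$ take pairs $(\gamma_i,\delta_i)$ and $(\beta_i,\alpha_i)$ of nonnegative numbers, each pair of $\ell_{p'}$-norm less than $1$. Assume that $\alpha_i,\delta_i>0$, that $\gamma_i=0$ for $i>1$, and that $\beta_i=0$ for $i<n$. Define $A_i$ by \eqref{cross} with
\[
C=\diag(\gamma_i/s,0),\quad T=\diag(\delta_it/s,\e),\quad S=\diag(0,\alpha_i),\quad B=\diag(0,\beta_it).
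\]
For small $\e>0$ H\"older's inequality gives
\[
\|s(Cu+Tv)\|^p+\|Su+Bv\|^p<\|u\|^p+\|tv\|^p\qquad\text{for }(u,v)\ne0 ,
\]
so $A_i$ is $(s,t)$-focusing. Let $e_1,e_2$ be the standard basis of $\ell_p^2$. By \eqref{cross}, the product $A=A_n\cdots A_1$ satisfies
\[
A(re_1,e_1)=\Big(0,\ \frac{(s/t)^n(1-\gamma_1r/s)}{\delta_1\cdots\delta_n}\,e_1\Big),\qquad
A\Big(\frac{1-\beta_nt/r}{\alpha_1\cdots\alpha_n}\,e_2,\ \frac{\e^n}{r}e_2\Big)=\Big(e_2,\frac1re_2\Big).
\]
Hence, for small $\e$,
\[
\frac{\co[r]{A}}{\ex{A}_r}\ge\Big(\frac ts\Big)^n\,\frac{\delta_1\cdots\delta_n}{1-\gamma_1r/s}\cdot\frac{\alpha_1\cdots\alpha_n}{1-\beta_nt/r}.
\]
Let $\delta_i\to1$ for $i>1$ and $\alpha_i\to1$ for $i<n$. Let $(\gamma_1,\delta_1)$ and $(\beta_n,\alpha_n)$ tend to the unit vector $\big(\rho^{p-1},(1-\rho^p)^{1-1/p}\big)$ of $\ell_{p'}^2$, with $\rho=r/s$ and $\rho=t/r$ respectively. Then the right-hand side tends to $K$.
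\end{proof}

The case $p=1$ shows that Theorem \ref{main} is optimal for arbitrary norms. It covers the real maximum norm too, because the real spaces $\ell_1^2$ and $\ell_\infty^2$ are isometric. The next construction excludes all values of $r$ at once.

\begin{lemma}\label{counter}
Let $X$ be a finite-dimensional normed space. Assume that $f,g\in X^*$ satisfy $\|f\|=\|g\|=\mu$ and $|f(u)|+|g(u)|\le\|u\|$ for all $u\in X$. If $s/t<4\mu^2$, then some $(s,t)$-focusing operator on $X\times X$ is not $r$-dominating for any $r$.
\end{lemma}

\begin{proof}
Choose $\theta\in(0,1)$ such that $a=\theta\mu\sqrt{t/s}>1/2$, and a unit vector $e\in X$. Put
\[
Cu=\frac\theta sf(u)e,\qquad Tv=\frac{\theta t}{s}f(v)e+\e v,\qquad Su=\theta g(u)e,\qquad Bv=\theta t\,g(v)e .
\]
For small $\e>0$ the operator $T$ is invertible, and for $(u,v)\ne0$
\[
s\|Cu+Tv\|+\|Su+Bv\|\le\theta\|u+tv\|+s\e\|v\|<\|u\|+t\|v\| .
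\]
So the operator $A$ given by \eqref{cross} is $(s,t)$-focusing. Suppose that it is $r$-dominating. Apply \eqref{test} with $\phi=\psi$ a functional of norm one such that $\phi(e)=1$. We get
\[
a^2-\theta\mu\e<\Big(1-\frac{\theta\mu t}{r}\Big)\Big(1-\frac{\theta\mu r}{s}\Big)\le(1-a)^2,
\]
that is, $2a-1<\theta\mu\e$. This does not involve $r$ and is false for small $\e$.
\end{proof}

Let $\kappa_p(\K)$ be the infimum of the numbers $\kappa>1$ with the following property: for all $k,m\ge1$, every $(s,t)$-focusing operator on $\ell_p^k\times\ell_p^m$ over $\K$ with $s/t\ge\kappa$ is $r$-dominating for some $r$. Define $\kappa(\K)$ in the same way, allowing all cone-spaces over $\K$.

\begin{theorem}\label{sharp}
We have $\kappa(\R)=\kappa(\C)=4$ and
\[
\kappa_p(\R)=4^{1/\min(p,p')}\ \ (1\le p\le\infty),\qquad\kappa_p(\C)=4^{1/p}\ \ (1\le p\le2),\qquad\kappa_\infty(\C)=\frac{\pi^2}{4}.
\]
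In each case the infimum is attained and one can take $r=\sqrt{st}$.
\end{theorem}

\begin{proof}
The upper bounds and the last claim follow from Lemma \ref{clarkson}, Corollary \ref{cor} and Theorem \ref{complex}. For the lower bounds we use Lemma \ref{counter}.

If $1\le p\le2$, take $X=\ell_p^2$, $f(u)=2^{-1/p'}u_1$ and $g(u)=2^{-1/p'}u_2$. Then $4\mu^2=4^{1/p}$. The case $p=1$ also gives $\kappa(\K)\ge4$.

If $p\ge2$ and $\K=\R$, take $X=\ell_p^2$, $f(u)=(u_1+u_2)/2$ and $g(u)=(u_1-u_2)/2$. Then $|f(u)|+|g(u)|=\|u\|_\infty\le\|u\|_p$ and $4\mu^2=4^{1/p'}$.

If $p=\infty$ and $\K=\C$, take the functionals of Example \ref{ex:regular}. Then $4\mu^2=\sigma_N^2$, which tends to $\pi^2/4$.
\end{proof}

\begin{remark}
For $2<p<\infty$ we have proved $\kappa_p(\C)\le4^{1/p'}$, and we do not know the exact value. We also do not determine the threshold for each fixed pair of dimensions. For $\C^k\times\C^k$ with the maximum norm, the proofs above place it between $\sigma_k^2$ and $\sigma_{2k}^2$.
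\end{remark}

\section{Applications}

We first justify Algorithm \ref{code}. Its conditions are those of Theorem \ref{exact} with $\Phi$ and $\Psi$ the coordinate functionals, so it returns exactly the $r$ for which $A$ is $r$-dominating. The right-hand side of \eqref{test} is a concave function of $r>0$, and hence these $r$ form an open interval.

Suppose that $A$ is $(s,t)$-focusing and $s\ge4t$. The convex function $t/r+r/s$ is at most $1$ at $r=2t$ and at $r=s-2t$. By Corollary \ref{cor} the interval contains $[2t,s-2t]$.

If $A$ is $r$-dominating on $\C\times\C^{N-1}$, then its eigenvalue of smallest modulus has an eigenvector $(1,z)$ with $\|z\|_\infty\le1/r$ \cite[Corollary 4.1]{ST}. Thus for every $(s,t)$-focusing matrix on this space with $s\ge4t$, the algorithm certifies $\|z\|_\infty\le1/(s-2t)$, without being given $s$ or $t$.

\begin{example}\label{ex:cat}
Let $A=\left[\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right]$ act on $E=\K\times\K$. For $y=Ax$ we have
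\[
|y_2|^2-2|y_1|^2=2|x_2|^2-|x_1|^2 ,
\]
so $A$ maps $\ex{E}_{\sqrt2}$ onto $\ex{E}_{1/\sqrt2}$. Here $B=S=T=-C=\frac12$, and \eqref{test} becomes $r+1/r<2$. Therefore $A$ is not $r$-dominating for any $r$. This single matrix shows that the Euclidean constant $2$ is sharp already in the plane.
\end{example}

\begin{example}
The matrix
\[
A=\begin{bmatrix}1&0.4&0.5\\0.4&4&0.4\\0.5&0.4&8\end{bmatrix}
\]
on $\C\times\C^2$ is taken from \cite[Example 4.1]{ST}. With $d=31.84$ we find
\[
|S|_1=\frac{29.72}{d},\quad|B|_1=\frac{4.84}{d},\quad(|T|_1,|T|_2)=\frac{(8.4,\,4.4)}{d},\quad(|C|_1,|C|_2)=\frac{(3,\,1.84)}{d}.
\]
Algorithm \ref{code} returns the interval $(0.202\ldots,\,7.948\ldots)$, so $\|z\|_\infty<0.126$. The true value is $0.1215\ldots$. The block estimate of \cite[Theorem 3.1]{ST} proves domination when
\begin{equation}\label{block}
\|A_{11}\|+\|A_{12}\|/r<\|A_{22}^{-1}\|^{-1}-r\|A_{21}\| .
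\end{equation}
This forces $r<5.238$, and with the best choice of $r$ it gives $\|z\|_\infty<0.191$.
\end{example}

\begin{example}
No converse holds for the estimate \eqref{block}. For $0<\delta<1$ consider
\[
A=\begin{bmatrix}\delta^2&\delta&0\\\delta&1&0\\0&0&\delta^2\end{bmatrix}
\]
on $\K\times\K^2$ with the maximum norm. Here $S=0$ and $\|B\|=\|C\|=\delta$. So $A$ is $(s,t)$-focusing whenever $t>\delta$ and $s<1/\delta$, and it is $r$-dominating for $\delta<r<1/\delta$. For small $\delta$ the ratio $s/t$ can be as large as we wish. However, $\|A_{11}\|=\|A_{22}^{-1}\|^{-1}$, so \eqref{block} fails for every $r$.
\end{example}

\end{document}
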